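\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Optimal social distancing and vaccination in a low attack rate epidemic
structured by time since infection: a proof without linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With COVID-19 in view, d'Onofrio, Iannelli, Manfredi and Marinoschi studied the
finite-horizon control, by social distancing and vaccination, of a low attack
rate epidemic structured by time since infection. They showed that an optimal
pair exists when the cost of distancing is convex and lower semicontinuous, and
they obtained first-order necessary conditions when this cost is $C^1$ and
strictly convex. We give a shorter, self-contained proof of both theorems. A
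Neumann series shows that the state depends continuously on the controls, and one
exchange of integrals gives the increment of the epidemic cost exactly. The
necessary conditions then follow by moving toward a single comparison control,
and the state is never differentiated with respect to the controls. The
infectiousness need only be bounded and the initial density of infected
integrable.
\end{abstract}

\section{Introduction}
During the COVID-19 pandemic, governments had to weigh the damage done by
infection against the damage done by restrictions, at first without a vaccine and
later with one. Optimal control had long been applied to epidemics (see e.g.\
\cite{wickwire,behncke}), and this experience drew attention to the indirect
costs of interventions \cite{alvarez}. In this line, d'Onofrio, Iannelli,
Manfredi and Marinoschi \cite{DIMM} considered a model of Kermack--McKendrick
type \cite{KM} with waning immunity and two controls. Their \emph{low attack
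rate} (LAR) hypothesis neglects the depletion of susceptibles by infection. Their
main results are the existence of an optimal pair \cite[Theorem 2]{DIMM} and
formulas expressing any optimal pair through the solution of a dual system
\cite[Theorem 3]{DIMM}.

The proof in \cite{DIMM} is the only one we know for this problem. Existence
rests on Lipschitz estimates and compactness of the states. For the necessary
conditions, the state is differentiated with respect to the controls, the
derivatives are eliminated by duality, and the resulting variational inequality
is solved by means of normal cones. Recent work on related bilinear problems also
passes through a linearized state equation \cite{YWL,ED}. General maximum
principles for Volterra equations are available \cite{vinokurov,LY}, but quoting
one would only move the variational argument elsewhere.

The aim of this work is to prove both theorems directly, under the hypotheses of
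\cite{DIMM} on the cost and under weaker ones on the epidemiological data. Under
LAR, the controls act on the epidemic only through the product $u=cs$ of the
contact rate and the susceptible fraction, and for given $u$ the total
infectiousness $Z$ solves a linear equation. As a consequence, the epidemic costs
of any two strategies differ by exactly
\[
\int_0^T (u-u^*)\,q\,Z\,dt ,
\]
where $Z$ is the state of the first strategy and $q$ is the dual variable of the
second. The small factor $u-u^*$ is already displayed, so continuity of the state
is all that a first-order argument requires. The same continuity gives existence.

The ideas we combine are known. Exact increment formulas are classical in control
theory \cite{rozonoer,krotov}. The closest treatment is that of Pogodaev and
Staritsyn \cite{PS24,PS25}, who obtain them by duality for state-linear problems
and deduce the maximum principle from them; see also \cite{GPS} for balance
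equations and \cite{CPSA} for semilinear evolution equations. Moving toward the
pointwise minimizer of the Hamiltonian is the basic step of conditional gradient
and related descent methods \cite{FW,HWJE,KW}. Weak continuity of bilinear
systems with respect to the control goes back at least to Ball, Marsden and
Slemrod \cite{BMS}, and series expansions are used in that setting in \cite{BCC}.
Our contribution is the short proof that these ideas yield for the coupled
renewal system of \cite{DIMM}. Besides elementary integration theory, we use only
that a bounded, closed, convex subset of a Hilbert space is weakly closed and
weakly sequentially compact.

Sections \ref{model} and \ref{ocp} recall the model and the control problem.
Section \ref{existence} proves existence, and Section \ref{opcond} proves the
necessary conditions. An example, some remarks and conclusions follow.

\section{The epidemiological model}\label{model}
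Let $s(t)$ be the susceptible fraction and $Y(x,t)$ the density of infected
individuals with time since infection $x\in[0,x_+)$, where $x_+\le\infty$. The
LAR model of \cite{DIMM} is
\[
\left\{
\begin{array}{rl}
i)& s'(t)=-v(t)+\delta(1-s(t)),\qquad s(0)=1,\\[4pt]
ii)& (\partial_t+\partial_x)Y(x,t)=-\gamma(x)Y(x,t),\qquad Y(x,0)=Y_0(x),\\[4pt]
iii)& \displaystyle Y(0,t)=c(t)s(t)Z(t),\qquad
Z(t)=\int_0^{x_+}\beta_0(x)Y(x,t)\,dx .
\end{array}
\right.
\]
The controls are the contact rate $c$ and the immunization rate $v$. The
parameters are the waning rate $\delta\ge0$, the infectiousness $\beta_0$ and the
removal rate $\gamma$, and we write $\Gamma(x)=\exp(-\int_0^x\gamma)$. Throughout
we assume
\begin{equation}\label{data}
\begin{gathered}
\beta_0,\gamma,Y_0\ge0,\qquad \beta_0\in L^\infty(0,x_+),\\
\gamma\in L^1_{loc}([0,x_+)),\qquad Y_0\in L^1(0,x_+).
\end{gathered}
\end{equation}
This includes the setting of \cite{DIMM}, where $x_+<\infty$,
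$\beta_0\in W^{1,\infty}$ and $Y_0/\Gamma\in L^\infty$. The further conditions
$\Gamma(x_+)=0$ and $\gamma\Gamma\in L^\infty$ imposed there are not needed.

As usual, equation $ii)$ is understood along characteristics:
\[
Y(x,t)=
\begin{cases}
(csZ)(t-x)\,\Gamma(x), & x\le t,\\
Y_0(x-t)\,\Gamma(x)/\Gamma(x-t), & x>t .
\end{cases}
\]
Solving $i)$ and inserting this expression in the definition of $Z$, we obtain
the state system for which the theorems of \cite{DIMM} are stated:
\begin{align}
s(t)&=1-\int_0^t e^{-\delta(t-\sigma)}v(\sigma)\,d\sigma,\label{s}\\
Z(t)&=F(t)+\int_0^t k(t-\sigma)\,c(\sigma)s(\sigma)Z(\sigma)\,d\sigma .\label{Z}
\end{align}
Here $k=\beta_0\Gamma$, extended by zero beyond $x_+$, and
\[
F(t)=\int_0^{x_+}k(x+t)\frac{Y_0(x)}{\Gamma(x)}\,dx .
\]
Since $\Gamma$ is nonincreasing, $k\le\|\beta_0\|_\infty$ and
$F\le\|\beta_0\|_\infty\|Y_0\|_1$. From now on we use only that $k$ and $F$ are
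bounded. All functions are taken to be measurable.

\section{The optimal control problem}\label{ocp}
Fix a horizon $T<\infty$, a time $T_1\in[0,T)$ at which the vaccine arrives, and
contact rates $0\le c_-<c_0$. The set $\cU$ of admissible controls consists of
the pairs $(c,v)$ with $(c(t),v(t))\in D(t)$ a.e.\ in $[0,T]$, where
\[
D(t)=
\begin{cases}
[c_-,c_0]\times\{0\}, & t<T_1,\\
[c_-,c_0]\times[0,\delta], & t\ge T_1 .
\end{cases}
\]
It is a bounded, closed, convex subset of $L^2(0,T)^2$. By \eqref{s}, admissible
controls give $0\le s\le1$, hence $0\le cs\le c_0$. A pair is \emph{optimal} if it
minimizes over $\cU$ the cost
\[
\Phi(c,v)=J(c,v)+\int_0^T\ell(c,v)\,dt ,
\]
where the epidemic cost and the running cost of the interventions are
\[
J(c,v)=A_0\int_0^T csZ\,dt,\qquad
\ell(\xi,\eta)=A_1Q(\xi)+A_{21}\eta+\frac{A_{22}}2\eta^2 .
\]
The weights $A_0,A_1,A_{21},A_{22}$ are positive, and
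\begin{equation}\label{Q}
\begin{gathered}
Q:[c_-,c_0]\to(-\infty,+\infty]\ \text{ is convex and lower semicontinuous,}\\
Q(c_0)=0 .
\end{gathered}
\end{equation}
If $c_-=0$, the function $Q$ of \cite{DIMM} is extended by $Q(0)=+\infty$.

\section{Existence of an optimal control}\label{existence}
We say that $g_n\to g$ \emph{boundedly} if the $g_n$ are uniformly bounded and
converge to $g$ at every point of $[0,T]$. Such a sequence converges strongly in
$L^2$, so
\begin{equation}\label{pair}
u_n\rightharpoonup u\ \text{in }L^2,\quad g_n\to g\ \text{boundedly}
\quad\Longrightarrow\quad \int_0^T u_ng_n\,dt\to\int_0^T ug\,dt .
\end{equation}
For $0\le u\le c_0$ put
$K_ug(t)=\int_0^t k(t-\sigma)u(\sigma)g(\sigma)\,d\sigma$, so that \eqref{Z} reads
$Z=F+K_{cs}Z$.

\begin{proposition}\label{volterra}
Assume \eqref{data}, let $f$ be bounded and let $0\le u\le c_0$. Then the equation
$w=f+K_uw$ has exactly one bounded solution $w_u$ on $[0,T]$. If
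$0\le u_n\le c_0$ and $u_n\rightharpoonup u$ in $L^2(0,T)$, then $w_{u_n}\to w_u$
boundedly.
\end{proposition}

\begin{proof}
Let $b=c_0\|k\|_\infty$. For bounded $g$, induction on $j$ gives
\begin{equation}\label{factorial}
|K_u^jg(t)|\le \frac{(bt)^j}{j!}\,\sup|g| .
\end{equation}
Hence $w_u=\sum_{j\ge0}K_u^jf$ converges uniformly and solves the equation. The
difference $g$ of two bounded solutions satisfies $g=K_u^jg$ for all $j$, so it
vanishes.

If $g_n\to g$ boundedly, then $K_{u_n}g_n\to K_ug$ boundedly, by \eqref{pair}
applied for each fixed $t$. By induction, $K_{u_n}^jf\to K_u^jf$ boundedly for
every $j$. The bound \eqref{factorial} is summable and independent of $n$, so the
sums converge boundedly too.
\end{proof}

In particular, every admissible pair has a unique bounded state $(s,Z)$.

\begin{proposition}\label{continuity}
Assume \eqref{data}. If $(c_n,v_n)\in\cU$ converges weakly in $L^2(0,T)^2$ to
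$(c,v)$, then $s_n\to s$ and $Z_n\to Z$ boundedly.
\end{proposition}

\begin{proof}
Formula \eqref{s} gives $s_n\to s$ boundedly. Thus
$c_ns_n=c_ns+c_n(s_n-s)\rightharpoonup cs$, and Proposition \ref{volterra}
applies.
\end{proof}

\begin{theorem}\label{thm:existence}
Under \eqref{data} and \eqref{Q}, there is at least one optimal pair.
\end{theorem}

\begin{proof}
We have $\Phi(c_0,0)<\infty$. Choose a minimizing sequence $(c_n,v_n)$ that
converges weakly to some $(c^*,v^*)\in\cU$. Proposition \ref{continuity} and
\eqref{pair} give $J(c_n,v_n)\to J(c^*,v^*)$.

The function $\ell$ is convex and lower semicontinuous on a compact rectangle,
and so bounded below. The sublevel sets of $\int_0^T\ell(c,v)\,dt$ in $\cU$ are
therefore convex and, by Fatou's lemma along a.e.\ convergent subsequences,
closed. Hence they are weakly closed, and
$\Phi(c^*,v^*)\le\liminf\Phi(c_n,v_n)=\inf_\cU\Phi$.
\end{proof}

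\section{First-order necessary conditions of optimality}\label{opcond}
Let $(c^*,v^*)\in\cU$ have state $(s^*,Z^*)$, and put $u^*=c^*s^*$. The dual
system of \cite{DIMM} is
\begin{equation}\label{dual}
\left\{
\begin{array}{rl}
i)& -p'(t)+\delta p(t)=q(t)c^*(t)Z^*(t),\qquad p(T)=0,\\[4pt]
ii)&\displaystyle q(t)=A_0+\int_t^T k(\sigma-t)\,u^*(\sigma)q(\sigma)\,d\sigma .
\end{array}
\right.
\end{equation}
In the unknown $w(t)=q(T-t)$, equation $ii)$ reads $w=A_0+K_{u^*(T-\cdot)}w$. It
has a unique bounded solution by Proposition \ref{volterra}. This solution is
continuous, because a convolution of two $L^2$ functions is continuous. The unique
absolutely continuous solution of $i)$ is then
\begin{equation}\label{p}
p(t)=\int_t^T e^{-\delta(\sigma-t)}q(\sigma)c^*(\sigma)Z^*(\sigma)\,d\sigma .
\end{equation}

The following identity takes the place of the system in variations.

\begin{proposition}\label{increment}
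Assume \eqref{data}. For every $(c,v)\in\cU$, with state $(s,Z)$ and $u=cs$,
\begin{equation}\label{exact}
J(c,v)-J(c^*,v^*)=\int_0^T(u-u^*)\,qZ\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Integrate the bounded function $u^*(t)q(t)\,k(t-\sigma)\,u(\sigma)Z(\sigma)$ over
the triangle $0<\sigma<t<T$ in both orders. By \eqref{Z} and (\ref{dual}, $ii$),
\[
\int_0^T u^*q\,(Z-F)\,dt=\int_0^T uZ\,(q-A_0)\,dt ,
\]
that is,
\[
J(c,v)=\int_0^T u^*qF\,dt+\int_0^T(u-u^*)\,qZ\,dt .
\]
Taking $(c,v)=(c^*,v^*)$ shows that the first integral equals $J(c^*,v^*)$.
\end{proof}

As in \cite{DIMM}, we now add the assumption
\begin{equation}\label{Q1}
Q\in C^1([c_-,c_0]),\qquad Q\ \text{is strictly convex}.
\end{equation}
Then $f_1(\xi)=A_1Q'(\xi)$ and $f_2(\eta)=A_{22}\eta$ are continuous and strictly
increasing. For such a function $f$ on $[a,b]$, the truncated inverse
\[
\cL[f,a,b](y)=
\begin{cases}
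a, & y<f(a),\\
f^{-1}(y), & f(a)\le y\le f(b),\\
b, & y>f(b)
\end{cases}
\]
is continuous in $y$. By the sign of $f-y$, it is the only minimum point on
$[a,b]$ of any function with derivative $f-y$.

\begin{theorem}\label{main}
Assume \eqref{data}, \eqref{Q} and \eqref{Q1}. Let $(c^*,v^*)$ be an optimal pair,
let $(p,q)$ solve \eqref{dual}, and put
\[
E_1(t)=-q(t)s^*(t)Z^*(t),\qquad E_2(t)=p(t)-A_{21}.
\]
Then, for a.e.\ $t\in[0,T]$,
\begin{equation}\label{cond}
c^*(t)=\cL[f_1,c_-,c_0](E_1(t)),\quad
v^*(t)=
\begin{cases}
0, & t<T_1,\\
\cL[f_2,0,\delta](E_2(t)), & t\ge T_1 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The right-hand sides of \eqref{cond} define a pair $(\hat c,\hat v)\in\cU$. Let
$\hat s$ be its susceptible fraction, and set
\[
H(t,\xi,\eta)=\ell(\xi,\eta)+q(t)s^*(t)Z^*(t)\,\xi-p(t)\,\eta .
\]
For fixed $t$, this is the sum of a function of $\xi$ with derivative
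$f_1-E_1(t)$ and a function of $\eta$ with derivative $f_2-E_2(t)$. So
$(\hat c(t),\hat v(t))$ is the only minimum point of $H(t,\cdot,\cdot)$ on $D(t)$.

For $0<\lambda<1$ let
$(c^\lambda,v^\lambda)=(1-\lambda)(c^*,v^*)+\lambda(\hat c,\hat v)\in\cU$, with
state $(s^\lambda,Z^\lambda)$. Since $s$ is affine in $v$,
\[
c^\lambda s^\lambda-c^*s^*
=\lambda\big[(\hat c-c^*)s^\lambda+c^*(\hat s-s^*)\big].
\]
Optimality, identity \eqref{exact} and the convexity of $\ell$ give
\begin{align*}
0&\le\frac{\Phi(c^\lambda,v^\lambda)-\Phi(c^*,v^*)}{\lambda}\\
&\le\int_0^T\big[(\hat c-c^*)s^\lambda+c^*(\hat s-s^*)\big]\,qZ^\lambda\,dt
+\int_0^T\big[\ell(\hat c,\hat v)-\ell(c^*,v^*)\big]\,dt .
\end{align*}
Let $\lambda=1/n\to0$. By Proposition \ref{continuity}, the last line remains
nonnegative when $(s^\lambda,Z^\lambda)$ is replaced by $(s^*,Z^*)$. Moreover, by
\eqref{s}, \eqref{p} and Fubini's theorem,
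\[
\int_0^T c^*(\hat s-s^*)\,qZ^*\,dt=-\int_0^T p\,(\hat v-v^*)\,dt .
\]
Therefore
\begin{equation}\label{gap}
0\le\int_0^T\big[H(t,\hat c,\hat v)-H(t,c^*,v^*)\big]\,dt .
\end{equation}
The integrand is nonpositive a.e., so it vanishes a.e. Since the minimum point of
$H(t,\cdot,\cdot)$ is unique, $(c^*,v^*)=(\hat c,\hat v)$ a.e.
\end{proof}

\section{A worked example to illustrate the increment formula}
Consider the exponential case discussed in \cite{DIMM}: $x_+=\infty$,
$\beta_0(x)=\bar\beta e^{-\varphi x}$ and $\gamma$ constant, with
$\bar\beta,\varphi,\gamma>0$. It satisfies \eqref{data} for every nonnegative
$Y_0\in L^1$. With $\theta=\varphi+\gamma$, we have $k(x)=\bar\beta e^{-\theta x}$
and $F(t)=F(0)e^{-\theta t}$. Equations \eqref{Z} and (\ref{dual}, $ii$) give
\[
Z'=(\bar\beta u-\theta)Z,\qquad q'=\theta(q-A_0)-\bar\beta u^*q ,
\]
whence
\[
\big[(q-A_0)Z\big]'=\bar\beta\,\big[(u-u^*)qZ-A_0uZ\big].
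\]
As $Z(0)=F(0)$ and $q(T)=A_0$, the integral of the left side over $[0,T]$ does not
depend on $(c,v)$, and we recover \eqref{exact}. In this case Proposition
\ref{increment} is the classical increment formula for a bilinear differential
equation. For a general kernel, the exchange of integrals replaces the product
rule.

\section{Some remarks}

\subsection{Comparison with the original proof}
Three parts of the argument in \cite{DIMM} are no longer needed.
\begin{itemize}
\item[(i)] The Lipschitz estimate for $Z$ \cite[Proposition 1]{DIMM} and the
extraction of uniformly convergent states. The series that constructs the state
already shows its continuity under weak convergence.
\item[(ii)] The system in variations \cite[Proposition 2]{DIMM}, together with
the Gronwall stability estimate that justifies it \cite[Theorem 1]{DIMM}. Identity
\eqref{exact} applies duality to the state itself, so there are no derivatives to
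construct and then eliminate.
\item[(iii)] The description of normal cones in $L^2$ and the inversion of the
associated monotone graphs \cite[Lemma 1]{DIMM}. Testing with the single pair
$(\hat c,\hat v)$ gives an integrand of one sign in \eqref{gap}, so no separate
passage from an integral condition to a pointwise one is required.
\end{itemize}

\subsection{Nonsmooth costs of distancing}
Under \eqref{data} and \eqref{Q} alone, an optimal pair still minimizes
$H(t,\cdot,\cdot)$ on $D(t)$ for a.e.\ $t$. To see this, let $m(y)$ be the least
minimum point of $A_1Q(\xi)-y\xi$ on $[c_-,c_0]$. Adding the inequalities that
express minimality at $y$ and $y'$ gives $(y-y')(m(y)-m(y'))\ge0$, so $m$ is
monotone and hence Borel. Take $\hat c=m(E_1)$ and keep $\hat v$. Then $Q(\hat c)$
is bounded, since $Q$ is bounded below and $A_1Q(\hat c)\le(\hat c-c_0)E_1$. Also
$Q(c^*)$ is integrable, since the optimal cost is finite. The derivation of
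\eqref{gap} is unchanged, and its integrand again vanishes a.e.

\section{Concluding remarks}
For the finite-horizon LAR model, the two main theorems of \cite{DIMM} follow from
one continuity property and one exact identity. Existence holds for a convex,
lower semicontinuous cost of distancing, and the formulas \eqref{cond} hold when
this cost is $C^1$ and strictly convex. As in \cite{DIMM}, the conditions are
necessary, and neither their sufficiency nor uniqueness of the optimal pair is
asserted. The proof uses the fact that $s$ does not depend on $Z$, so it does not
cover the full SIRS model in which infection also depletes the susceptibles.

\end{document}
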